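\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.8in]{geometry}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\bbF}{\mathbb F}
\newcommand{\bbG}{\mathbb G}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcG}{\mathcal G}
\newcommand{\mcE}{\mathcal E}
\newcommand{\mcK}{\mathcal K}
\newcommand{\ett}{\mathbf 1}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1}\ }

\begin{document}

\title{On the Cost of Reliability in Optimal Switching with Random Lag}
\author{Claude}
\date{Autonomous unpublished manuscript}
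\maketitle

\begin{abstract}
A fleet of identical production units with independent random start-up lags has to cover an It\^o load over a finite horizon, with a penalty $p$ on unserved energy. The load has bounded coefficients and volatility bounded away from zero. When operating units do not fail, we determine the optimal cost up to constants for every lag distribution and every fleet of at least $C\log p$ units. If, in addition, there are at least $p$ units, the volatility is constant and arbitrarily short lags are possible, we find the exact leading term. It is a truncated logarithmic integral of the Laplace transform of the lag. An unlimited fleet can exclude shortage altogether, at finite expected cost, if and only if the full integral converges. Finally, for an unlimited fleet whose operating units fail at a constant rate, we find the order of the cost under a two-sided condition on the lag distribution near zero. For exponential lags this order is $\log\log p$.
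\end{abstract}

\section{Introduction}
In optimal switching an operator moves a system between finitely many modes and pays for each move. A leading application is the commitment of power plants under uncertainty \cite{CL}. Existence of optimal strategies in a general non-Markovian setting was shown in \cite{DHP}. Deterministic lags between a decision and its effect have been treated in impulse control \cite{BS,BP} and in optimal switching \cite{Per16}. Perninge \cite{Per18} introduced the problem with $n$ units whose start-up lags are random and which may fail. He proved that an optimal strategy exists and derived a dynamic programming relation. An impulse control model with random delays and several pending orders has since appeared in \cite{BHS}.

The state in the dynamic program of \cite{Per18} contains the age of every start-up in progress, so its dimension grows with the fleet. The existence theory therefore leaves open the operator's main question: how much spinning reserve does a given level of reliability require, and which feature of the lag distribution decides this? For a Brownian load and a large shortage penalty $p$, the answer is known under simpler frictions. A deterministic lag leads to the classical Gaussian safety stock, of order $\sqrt{\log p}$. A bound on the ramp rate leads to a reserve of order $\log p$ \cite{CCM}.

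The closest work on random lags belongs to inventory theory, where independent lead times make orders overtake each other \cite{RBT}. Stolyar and Wang \cite{SW} discovered that this can be exploited, since part of a large order arrives early. For exponential lead times and a fixed penalty, they obtain a cost of smaller order than the square root of the demand rate. T.~Wang \cite{Wang} gives recent heuristics and lower bounds, and notes that the optimal policy remains unknown. Scaling laws for large penalties are derived in \cite{BGC} for several systems without order crossover. We are not aware of earlier results on the growth in $p$ of the optimal cost when lags are independent and can be arbitrarily short.

In this article we determine that growth for identical units whose lags are independent of the load. Let $V(n,p)$ be the least value of
\begin{equation}\label{eq:J}
J(u):=\E\Big[\int_0^T\big(Y_t+p(D_t-Y_t)^+\big)dt+cN\Big],
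\end{equation}
where $D$ is the load, $Y$ is the number of operating units and $N$ is the number of start commands. Let $\zeta$ be a lag, with distribution function $F$, and put
\begin{equation}\label{eq:R}
\Psi(y):=-\log\E\big[e^{-y^2\zeta/2}\big],\qquad R(p):=\int_1^\infty\frac{\min\{\Psi(y),\log p\}}{y^2}\,dy .
\end{equation}
Suppose that the load has bounded drift and constant volatility $\sigma$, that operating units do not fail, that $F(s)>0$ for all $s>0$ and that $n\ge p$. We prove that
\[
V(n,p)=(1+o(1))\,\sigma T R(p)+O(1),\qquad p\to\infty .
\]
Only the left tail of the lag affects the leading term, and the mean and variance play no role. For inverse Gaussian lags $R(p)$ grows like $\log\log p$. For gamma, Weibull and lognormal lags it is bounded. In the bounded case an unlimited fleet can cover the unbounded load with probability one, while starting a finite expected number of units.

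We also show what happens when the fleet is much smaller, so that it may pay to abort and repeat start-ups. A single integral gives $V(n,p)$ for all $n\ge C\log p$, up to constants that do not depend on $F$. For exponential lags, $1+V(n,p)$ is of order $1+n^{-1/2}\log p$, so about $(\log p)^2$ units suffice to keep the cost bounded.

Our strategies start a number of units that is nearly the reciprocal of the probability of the load surge observed so far. The lower bounds use a change of measure to show that no strategy can afford more. Several ingredients are borrowed. Ordering in excess to obtain early arrivals is the idea of \cite{SW}, and restarting after a fixed time comes from \cite{LSZ,LE}. The decomposition of the load into unit layers is in the spirit of \cite{GT}. We also use one-sided sequential likelihood ratio tests \cite{Wald} and a dyadic decomposition modelled on chaining \cite{Dud}.

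Section~\ref{sec:pre} contains the model and two estimates. The sharp law is proved in Section~\ref{sec:sharp} and the law for finite fleets in Section~\ref{sec:finite}. Section~\ref{sec:perfect} characterizes the lags that allow perfect reliability. Failures of operating units, which are excluded until then, are the subject of Section~\ref{sec:fail}.

\section{Preliminaries}\label{sec:pre}
Fix $T\in(0,\infty)$ and a start-up cost $c>0$. Let $W$ be a Brownian motion with respect to a filtration $\bbF=(\mcF_t)_{0\le t\le T}$ that satisfies the usual conditions. The load, measured in multiples of the capacity of one unit, is
\[
D_t=D_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s .
\]
The following is assumed throughout.

\begin{ass}\label{ass}
\begin{enumerate}[(i)]
\item $D_0$ is deterministic, and $b$ and $\sigma$ are progressively measurable with $|b_s|\le\bar b$ and $0<\sigma_-\le\sigma_s\le\sigma_+$, for constants $\bar b,\sigma_-,\sigma_+$.
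\item The lags $\zeta_1,\zeta_2,\ldots$ are independent copies of a variable $\zeta$ with values in $(0,\infty]$, and are independent of $\mcF_T$. We write $F(s):=\Prob(\zeta\le s)$ for $s\in\mathbb R$.
\end{enumerate}
\end{ass}

The value $\zeta=\infty$ represents a failed start. We realize the lags as the coordinates $z\in(0,\infty]^{\mathbb N}$ of a product space, and let $\bbG=(\mcG_t)$, where $\mcG_t$ is generated by $\mcF_t$ and all the lags. Then $W$ is a $\bbG$-Brownian motion.

There are $n\in\mathbb N\cup\{\infty\}$ units, each of which is off, starting or operating. The $i$th start command is given to a unit that is off, at a time $\tau_i$. That unit is switched off again at a time $\eta_i\ge\tau_i$. If $\tau_i+\zeta_i\le\eta_i$, the command is \emph{completed} at time $\tau_i+\zeta_i$, and the unit operates on $[\tau_i+\zeta_i,\eta_i)$. Switching off is immediate and free.

\begin{defn}\label{def:strategy}
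A \emph{strategy} $u$ consists of a deterministic finite number of initially operating units, the times at which these are switched off, and the times $\tau_1\le\tau_2\le\cdots$ and $\eta_1,\eta_2,\ldots$, all with values in $[0,T]\cup\{\infty\}$. We require the following.
\begin{enumerate}[a)]
\item All these times are $\bbG$-stopping times. For every $z$, at most $n$ units are starting or operating at any time.
\item Lags are observed only through completions. That is, if the commands issued under $z$ would lead to the same completions in $[0,t]$, at the same times, with lags $z'$, then the start and stop commands in $[0,t]$ are the same under $z$ and $z'$.
\end{enumerate}
\end{defn}

Since lags are positive, b) implies that $\tau_i$ does not depend on $\zeta_i,\zeta_{i+1},\ldots$. When constructing a strategy we may therefore attach independent lags in advance to all commands that it might issue. This does not change the law of the controlled system.

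\medskip
\noindent\textbf{Problem 1.} Let $Y_t$ be the number of operating units and $N:=\#\{i:\tau_i\le T\}$. For $e\le p<\infty$, determine $V(n,p):=\inf_uJ(u)$, with $J$ given by \eqref{eq:J}.\qed

\begin{rem}
Suppose that $n<\infty$ and that $F$ has a bounded Lipschitz hazard rate. The dynamics are then those of \cite[Example 2.2]{Per18}, with identical units and zero failure rate in operation. The only difference is that we let the operator choose the initial mode.
\end{rem}

\noindent We use the following conventions:
\begin{itemize}
\item $L:=\log p$ and $\bar D_t:=\max_{s\le t}D_s^+$.
\item The \emph{data} are $T,c,D_0,\bar b,\sigma_-,\sigma_+$. Constants $C$ may vary between occurrences and never depend on $n$, $p$ or the strategy. We write $x\asymp y$ if $x/C\le y\le Cx$.
\item In lower bounds we consider only strategies with $J(u)<\infty$, so that $N<\infty$ a.s.
\end{itemize}
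Two standard estimates will be needed repeatedly.

\begin{lem}\label{lem:tail}
For every $\bbG$-stopping time $S\le T$ and all $s,\ell>0$,
\[
\Prob\Big(\sup_{S\le t\le(S+s)\wedge T}(D_t-D_S)\ge\bar bs+\sigma_+\sqrt{2s\ell}\ \Big|\ \mcG_S\Big)\le e^{-\ell}.
\]
In particular $\E[\bar D_T^2]\le C$, $\Prob(\bar D_T\ge D_0^++L)\le Cp^{-2}$ and $\E[(\bar D_T-D_0^+-L)^+]\le C/p$, where $C$ depends only on the data.
\end{lem}

\noindent\emph{Proof.} This is the exponential inequality for a continuous martingale with quadratic variation at most $\sigma_+^2s$. With $S=0$ and $s=T$ it shows that $\bar D_T$ has a Gaussian tail.\qed

\begin{lem}\label{lem:tilt}
Let $\beta\ge0$ be a bounded deterministic function that vanishes outside $(t-w,t]\subset[0,T]$. Put
\[
\mcE_s:=\frac12\int_0^s\beta_r^2dr,\qquad M_s:=\exp\Big(\int_0^s\beta_r\,dW_r-\mcE_s\Big),\qquad d\Q:=M_t\,d\Prob .
\]
Then $\Q=\Prob$ on $\mcG_{t-w}$, and:
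\begin{enumerate}[(i)]
\item For $\varepsilon,a>0$, the event $G:=\{\log M_s\le(1+\varepsilon)\mcE_s+a\text{ for all }s\le t\}$ satisfies $\Q(G)\ge1-e^{-\varepsilon a}$.
\item For every event $A$ we have $\E^\Q[\ett_AD_t]\ge\sigma_-\Q(A)\int_0^t\beta_s\,ds-C$, where $C$ depends only on the data.
\end{enumerate}
\end{lem}

\noindent\emph{Proof.} The first claim holds since $M_{t-w}=1$. By Girsanov's theorem, $W^\Q:=W-\int_0^\cdot\beta\,ds$ is a $\Q$-Brownian motion, and $\log M=\int\beta\,dW^\Q+\mcE$. On $G^c$ the positive $\Q$-martingale $\exp(\varepsilon\int\beta\,dW^\Q-\varepsilon^2\mcE)$ exceeds $e^{\varepsilon a}$, which gives (i). For (ii), use
\[
D_t\ge\sigma_-\int_0^t\beta\,ds-|D_0|-\bar bT-\Big|\int_0^t\sigma\,dW^\Q\Big|
\]
and note that the last term has $\Q$-expectation at most $\sigma_+\sqrt T$.\qed

\section{A sharp reserve law}\label{sec:sharp}
Recall $\Psi$ and $R$ from \eqref{eq:R}, and let $R(\infty):=\int_1^\infty\Psi(y)y^{-2}dy$.

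\begin{thm}\label{thm:sharp}
Assume that $F(s)>0$ for all $s>0$. For each $\varepsilon>0$ there is a constant $C$, depending on $\varepsilon$, $F$ and the data, such that for all $e\le p<\infty$ and $p\le n\le\infty$,
\[
(1-\varepsilon)\,\sigma_-TR(p)-C\le V(n,p)\le(1+\varepsilon)\,\sigma_+TR(p)+C .
\]
In particular, if $\sigma$ is constant and $R(\infty)=\infty$, then $V(n,p)\sim\sigma TR(p)$ as $p\to\infty$, uniformly in $n\ge p$.
\end{thm}

In this section constants may depend on $\varepsilon$ and $F$. We begin with the lower bound, which holds for every fleet size.

\begin{prop}\label{prop:lower}
Assume that $F(s)>0$ for all $s>0$ and let $\varepsilon\in(0,1)$. Then $V(n,p)\ge(1-\varepsilon)^3\sigma_-TR(p)-C$ for all $n$ and $p$.
\end{prop}

\noindent\emph{Proof.} Put $a:=\varepsilon^{-1}\log(1/\varepsilon)$ and $\delta:=\min\{\varepsilon T,c/(1+e^a)\}$. Since $R(p)\le L$, we may assume that $L>a$.

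\step1 We construct a load surge. The function
\[
\chi(\lambda):=\min\big\{L-a,\,-\log\E[e^{-\lambda(\zeta\wedge\delta)}]\big\},\qquad\lambda\ge0,
\]
is concave and nondecreasing, with $\chi(0)=0$. Its right derivative $\chi'$ is at most $\delta$ and vanishes for large $\lambda$. For $s\in[0,\delta]$, let $v(s)$ be the length of the interval $\{y>0:\chi'(y^2/2)>s\}$. Then $v$ is bounded, and $v(s)^2/2$ is the length of $\{\lambda>0:\chi'(\lambda)>s\}$. Fubini's theorem gives
\begin{gather}
\int_0^\delta v(s)\,ds=\int_0^\infty\chi'(y^2/2)\,dy=\int_0^\infty\frac{\chi(y^2/2)}{y^2}\,dy,\label{eq:height}\\
\frac12\int_s^\delta v(r)^2dr=\int_0^\infty(\chi'(\lambda)-s)^+d\lambda=\sup_{\lambda\ge0}\{\chi(\lambda)-\lambda s\}\le\min\Big\{L-a,\log\frac1{F(s)}\Big\}.\label{eq:energy}
\end{gather}
The last inequality uses $\E[e^{-\lambda(\zeta\wedge\delta)}]\ge F(s)e^{-\lambda s}$. Moreover,
\[
\E[e^{-\lambda(\zeta\wedge\delta)}]\le\E[e^{-\lambda\zeta}]+e^{-\lambda\delta}\le(1+1/F(\delta))\,\E[e^{-\lambda\zeta}].
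\]
Thus $\chi(y^2/2)\ge\min\{\Psi(y),L\}-C$, and \eqref{eq:height} yields $\int_0^\delta v\,ds\ge R(p)-C$.

\step2 Fix a strategy $u$ and $t\in[\delta,T]$. Apply Lemma~\ref{lem:tilt} with $w=\delta$ and $\beta_s=(1-\varepsilon)v(t-s)$ on $(t-\delta,t]$. Then $\Q(G)\ge1-\varepsilon$. As $(1+\varepsilon)(1-\varepsilon)^2\le1$, it follows from \eqref{eq:energy} that
\begin{equation}\label{eq:onG}
M_t\le p\quad\text{and}\quad M_sF(t-s)\le e^a\ \text{ for }t-\delta\le s\le t,\qquad\text{on }G .
\end{equation}
The number of operating units increases only through completions, so
\begin{equation}\label{eq:balance}
D_t\le(D_t-Y_t)^++Y_{t-\delta}+\sum_i\ett_{\{t-\delta<\tau_i+\zeta_i\le t\}} .
\end{equation}
We multiply by $\ett_G$ and take $\Q$-expectations. The first two terms on the right contribute at most $p\E[(D_t-Y_t)^+]$ and $\E[Y_{t-\delta}]$.

Let $f_t(s):=F(t-s)-F(t-\delta-s)$, with $f_t(\infty):=0$. The lag $\zeta_i$ is independent of $(\tau_i,M)$, so the $i$th term of the sum contributes $\E[M_t\ett_Gf_t(\tau_i)]$. On $\{\tau_i\le t-\delta\}$ we drop $\ett_G$ and use that $\Q=\Prob$ on $\mcG_{t-\delta}$. On $\{t-\delta<\tau_i\le t\}$ we enlarge $G$ to the $\mcG_{\tau_i}$-measurable event $\{M_{\tau_i}F(t-\tau_i)\le e^a\}$ and use optional sampling. This gives
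\[
\E[M_t\ett_Gf_t(\tau_i)]\le\E\big[f_t(\tau_i)+e^a\ett_{\{t-\delta<\tau_i\le t\}}\big].
\]
The integral of the right-hand side over $t\in[\delta,T]$ is at most $\delta(1+e^a)\Prob(\tau_i\le T)\le c\,\Prob(\tau_i\le T)$.

After integration over $t$, the right-hand side of \eqref{eq:balance} therefore contributes at most $J(u)$. By Lemma~\ref{lem:tilt}(ii), the left-hand side contributes at least $(T-\delta)(1-\varepsilon)^2\sigma_-\int_0^\delta v\,ds-C$. Step 1 completes the proof.\qed

\medskip
For the upper bound we need a procedure that brings one additional unit into operation before the load has risen too far.

\begin{lem}\label{lem:rescue}
Assume that $F(s)>0$ for all $s>0$ and let $\varepsilon\in(0,1/4)$. Let $p$ be finite and sufficiently large, or let $p=\infty$ and $R(\infty)<\infty$. There are a number
\[
0\le r\le(1-4\varepsilon)^{-1}\sigma_+R(p)+C
\]
and a procedure, which can be launched at any $\bbF$-stopping time $S$, with the following properties.
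\begin{enumerate}[(i)]
\item It runs until it delivers one operating unit, breaks down, or reaches time $T$. While it runs, $D_t-D_S\le r$.
\item Given $\mcF_S$, the probability of breakdown is at most $C/p$, and the expected number of start commands is at most $C$.
\item It uses at most $Cp^{1-\varepsilon}$ units, and starts none of them twice.
\end{enumerate}
\end{lem}

\noindent\emph{Proof.} Choose an integer $K$ with $K^\varepsilon\ge1/\varepsilon$. Define batch sizes and deadlines by
\[
m_j:=\lceil e^{(1-\varepsilon)j}\rceil,\qquad d_j:=\inf\{s:F(s)\ge e^{-(1-2\varepsilon)j}\},\qquad j\ge j_0,
\]
where $j_0\ge1$ is such that $d_{j_0}<\infty$. The $d_j$ are positive and nonincreasing, they tend to zero, and
\[
\Prob(\zeta<d_j)\le e^{-(1-2\varepsilon)j}\le F(d_j).
\]
Let $\bar j:=\lceil L\rceil\le\infty$, which exceeds $j_0$ for large $p$.

\step1 We choose the parameters. Put $\tilde d_j:=d_j\ett_{\{j<\bar j\}}$. For $y\ge1$, let $\Lambda(y)$ be the minimum of $j+y^2\tilde d_j/2$ over the integers $j_0\le j\le\bar j$, and let $j(y)$ be the smallest minimizer. Since $\tilde d_j$ is nonincreasing, $j(y)$ is nondecreasing. Also $j(y)\to\bar j$ as $y\to\infty$.

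With $\lambda=y^2/2$ we have $\Lambda(y)\le\bar j$, and hence $\Lambda(y)\le j+\lambda d_j$ for every $j\ge j_0$. Therefore
\[
\E[e^{-\lambda\zeta}]\le e^{-\lambda d_{j_0}}+\sum_{j>j_0}\Prob(\zeta<d_{j-1})e^{-\lambda d_j}\le e^{j_0}\sum_{j\ge j_0}e^{-(1-2\varepsilon)j-\lambda d_j}\le Ce^{-(1-3\varepsilon)\Lambda(y)} .
\]
It follows that $(1-3\varepsilon)\Lambda(y)\le\min\{\Psi(y),L\}+C$, and so
\begin{equation}\label{eq:Lambda}
\int_1^\infty\frac{\Lambda(y)}{y^2}\,dy\le\frac{R(p)}{1-3\varepsilon}+C .
\end{equation}
For $j_0\le j<\bar j$ define $\theta_j$ by
\[
\frac1{\theta_j}:=\int_1^\infty\ett_{\{j<j(y)\}}\Big(\frac{j(y)}j\Big)^\varepsilon\frac{dy}{y^2}.
\]
This integral is positive, and it is finite by \eqref{eq:Lambda}. The sequence $\theta_j/j^\varepsilon$ is nondecreasing. The bound $\sum_{j=1}^kj^{-\varepsilon}\le k^{1-\varepsilon}/(1-\varepsilon)$ and the monotonicity of $j(\cdot)$ give
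\begin{equation}\label{eq:theta}
\sum_j\frac1{\theta_j}\le\frac1{1-\varepsilon}\int_1^\infty\frac{j(y)}{y^2}\,dy,\qquad\qquad j<j(y)\ \Longrightarrow\ \theta_j\le y .
\end{equation}

\step2 We define the procedure. It passes through the levels $j_0,j_0+1,\ldots$, entering level $j_0$ at time $S$. On entering a level $j<\bar j$, at time $S_j$ say, it starts a batch of $m_j$ fresh units. The level is raised in two ways.
\begin{itemize}
\item \emph{Load test.} Level $j$ is left for level $j+1$ when
\[
Z^j_t:=\frac{\theta_j}{\sigma_+}\int_{S_j}^t\sigma_s\,dW_s-\frac{\theta_j^2}2(t-S_j)
\]
reaches $1$.
\item \emph{Missed deadline.} If the procedure is still running at time $S_i+d_i$, and the level is below $\min\{Ki,\bar j\}$, it is raised to that value at once. All intermediate levels are entered on the way.
\end{itemize}
At the first completion, one operating unit is kept and all other units of the procedure are switched off. If level $\bar j$ is entered, the procedure breaks down and all its units are switched off. Property (iii) is immediate.

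\step3 We prove (ii). Call batch $i$ \emph{late} if all its lags exceed $d_i$. This has probability at most $\exp(-e^{\varepsilon i})$. Let $j^*$ be the supremum of $j_0$ and the numbers $Ki$ with $i$ late. Then
\[
\E[e^{j^*}]\le e^{j_0}+\sum_i\exp(Ki-e^{\varepsilon i})\le C .
\]
Only a late batch can miss its deadline, so a level $j\ge j^*$ can be raised only by the load test. Since $e^{Z^j}$ is a $\bbG$-supermartingale, this has conditional probability at most $e^{-1}$. Hence level $j$ is entered with probability at most $e^{j^*-j}$ given $\mcG_S$, and at most $Ce^{-j}$ given $\mcF_S$. Taking $j=\bar j$, and using $\sum_jm_je^{-j}\le C$, we obtain (ii). For $p=\infty$ the level a.s.\ remains bounded.

\step4 We prove (i). Fix a time $t$ at which the procedure is running, and let $t_j$ be the time spent at level $j$ so far. Since $Z^j\le1$ during level $j$,
\begin{equation}\label{eq:rise}
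D_t-D_S\le\bar bT+\sigma_+\sum_j\Big(\frac1{\theta_j}+\frac{\theta_jt_j}2\Big).
\end{equation}
The deadline rule gives $\sum_{i\le j<Ki}t_j\le d_i$ for $j_0\le i<\bar j$. We claim that
\begin{equation}\label{eq:layers}
\sum_jt_j\ett_{\{\varepsilon\theta_j\le y<\theta_j\}}\le\tilde d_{j(y)},\qquad y\ge1 .
\end{equation}
If no $\theta_j$ exceeds $y$, there is nothing to prove. Otherwise let $i$ be the first index with $\theta_i>y$. For $j\ge Ki$ we have $\theta_j\ge K^\varepsilon\theta_i>y/\varepsilon$, so only levels in $[i,Ki)$ contribute, and the sum is at most $d_i$. By \eqref{eq:theta} we have $j(y)\le i<\bar j$, which proves the claim.

For $y<1$ the sum in \eqref{eq:layers} is at most $T$. Integrating over $y>0$ gives
\[
(1-\varepsilon)\sum_j\theta_jt_j\le T+\int_1^\infty\tilde d_{j(y)}\,dy .
\]
Inserting this and \eqref{eq:theta} in \eqref{eq:rise}, we find
\[
D_t-D_S\le r:=\bar bT+\frac{\sigma_+}{1-\varepsilon}\Big(\frac T2+\int_1^\infty\frac{\Lambda(y)}{y^2}\,dy\Big).
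\]
The bound on $r$ follows from \eqref{eq:Lambda}.\qed

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:sharp}.} The lower bound follows from Proposition~\ref{prop:lower}. For the upper bound we may take $p$ large, since keeping all units off costs at most $Cp$.

Begin with $\lceil D_0^++r\rceil$ operating units. For each integer $0\le k<L$, launch a copy of the procedure, on its own set of units, when $D$ first reaches $D_0^++k$. Initial and delivered units stay on until $T$. The strategy needs at most $CLp^{1-\varepsilon}\le p$ units.

At most $1+\bar D_T$ copies are launched. Hence $Y_t\le r+\bar D_T+C$ and $\E[N]\le C$, and the number $B$ of breakdowns satisfies $\E[B]\le C/p$. If $D_t>D_0^++k+r$, then copy $k$ has delivered or broken down by time $t$. Thus
\[
Y_t+B\ge D_0^++r+\min\{L,\,D_t-D_0^+-r\},
\]
and so
\begin{equation}\label{eq:short}
(D_t-Y_t)^+\le B+(\bar D_T-D_0^+-L)^+,\qquad 0\le t\le T .
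\end{equation}
Lemma~\ref{lem:tail} now gives $J(u)\le Tr+C$. Since $\varepsilon$ was arbitrary, the theorem follows.\qed

\begin{example}
Let $\sigma$ be constant and $n\ge p$. Suppose that the lag is the time needed by an independent Brownian motion with drift $\nu>0$ to reach a level $\alpha>0$. Then $\Psi(y)=\alpha(\sqrt{\nu^2+y^2}-\nu)$, and
\[
V(n,p)\sim\sigma T\alpha\log\log p .
\]
For a one-sided stable lag with $\Psi(y)=y^\rho$, $0<\rho<2$, the cost is bounded if $\rho<1$. If $\rho>1$, then $V(n,p)\sim\sigma T\frac{\rho}{\rho-1}(\log p)^{1-1/\rho}$.\qed
\end{example}

\begin{rem}
The strategy above never starts a unit twice. Theorem~\ref{thm:sharp} therefore remains true if a unit whose start fails is lost for good.
\end{rem}

\section{Finite fleets}\label{sec:finite}
A smaller fleet can imitate a large batch by repeated attempts. If each attempt is aborted after time $s$, then $n$ units need about $\max\{1,\ell/(nF(s))\}$ waves of attempts to produce $\ell$ completions. This suggests the \emph{response time}
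\[
h_n(\ell):=T\wedge\inf\Big\{s\max\Big(1,\frac\ell{nF(s)}\Big):\ s>0,\ F(s)\ge e^{-\ell}\Big\},
\]
with $\inf\emptyset=\infty$, and the integral
\[
\Gamma(n,p):=\int_0^{\log p}\sqrt{\frac{h_n(\ell)}\ell}\,d\ell .
\]

\begin{thm}\label{thm:finite}
There is a constant $C$, depending only on the data, such that for every lag distribution $F$, every $e\le p<\infty$ and every $n$ with $C\log p\le n\le\infty$,
\[
C^{-1}\Gamma(n,p)-C\le V(n,p)\le C\,\Gamma(n,p)+C .
\]
\end{thm}

In the proof all constants depend only on the data. We write
\[
\Gamma:=\Gamma(n,p),\qquad\ell_k:=2^k,\qquad d_k:=h_n(\ell_k)>0,\qquad a_k:=\sqrt{\ell_kd_k},\qquad m:=\lfloor\log_2L\rfloor .
\]
The function $h_n(\ell)/\ell$ is nonincreasing and at most $T/\ell$. Hence, for every $k_0\ge0$,
\begin{equation}\label{eq:dyadic}
\sum_{k=0}^ma_k\le2\Gamma,\qquad\Gamma\le2\sqrt{T\ell_{k_0}}+\sum_{k=k_0}^ma_k .
\end{equation}
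The definition of $h_n$ also gives
\begin{equation}\label{eq:key}
F(s)\le\max\Big\{e^{-\ell_k},\frac{s\ell_k}{nd_k}\Big\},\qquad0\le s<d_k .
\end{equation}

\noindent\emph{Proof of the upper bound.} Let $C_0:=400\bar b\sqrt T+80\sigma_+$ and $x_k:=C_0a_k$. Since $\sum_{j=0}^kx_j\le4C_0\sqrt{T\ell_k}$, there is a $k_0$, depending only on the data, such that $\sum_{j=0}^kx_j\le\ell_k-1$ for all $k\ge k_0$. If $m<k_0$, then $p$ is bounded and we keep all units off. Otherwise let $r:=\sum_{k=k_0}^mx_k$, so that $r\le\min\{2C_0\Gamma,L\}$.

\step1 We define the strategy. Begin with $\lceil\bar D_0+r+1\rceil$ operating units, and do nothing until $\bar D_t+r=Y_t$. At that time $D_t=\bar D_t$, and a \emph{round} begins. It ends as soon as $Y_t\ge\bar D_t+r+1$. We then switch off all units except $\lceil\bar D_t+r+1\rceil$ operating ones, and wait for the next round.

A round passes through the stages $k_0,k_0+1,\ldots,m$. If $d_k=T$, no commands are given in stage $k$. If $d_k<T$, choose $s_k$ with
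\[
F(s_k)\ge e^{-\ell_k},\qquad s_k\max\{1,\ell_k/(nF(s_k))\}\le2d_k .
\]
In this case stage $k$ consists of $N_k:=\lceil64\ell_k/F(s_k)\rceil$ attempts. They are made in consecutive waves of at most $\lfloor n/2\rfloor$ units, all waves but the last being full. An attempt is aborted if it is not completed within time $s_k$. All waves together take time at most $s_k(1+3N_k/n)\le400d_k$.

Stage $k$ \emph{expires} if the load has risen by $x_k$ since the stage began, or if $d_k<T$ and the last wave is over without the round having ended. Pending attempts are then aborted and the next stage begins. We \emph{give up}, switching all units off for good, if stage $m$ expires or $\bar D$ reaches $D_0^++L$.

Before giving up we have $Y_t\le\bar D_t+r+2\le D_0^++2L+2$. This is at most $n/2$ when $n\ge CL$, so there are enough units for every wave.

\step2 We estimate the cost. From the beginning of a round to the end of its stage $k$, the process $\bar D$ rises by at most $\min\{r,\ell_k-1\}$. Hence there is no shortage before we give up, and $\ell_k$ completions in stage $k$ are enough to end the round.

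If $d_k<T$, the number of lags of stage $k$ that are at most $s_k$ is binomial with mean at least $64\ell_k$. By Chernoff's bound, it is less than $\ell_k$ with probability at most $e^{-8\ell_k}$. Lemma~\ref{lem:tail}, with $s=400d_k$ and $\ell=8\ell_k$, gives the same bound for a rise of $x_k$ during the stage, whether or not $d_k<T$. Given the observed past, stage $k$ thus expires with probability at most $2e^{-8\ell_k}$.

Since $N_{k+1}\le130\ell_ke^{2\ell_k}$, the conditional expected number of commands in a round is at most $C$. There are at most $\bar D_T$ rounds, so $\E[N]\le C$. As $\ell_m>L/2$, we give up with probability at most $Cp^{-2}$. By the Cauchy--Schwarz inequality the expected penalty is at most $C$. Altogether $J(u)\le Tr+C\le C\Gamma+C$.\qed

\medskip
\noindent\emph{Proof of the lower bound.} We need only $n\ge L$. We may assume that $\Gamma$ exceeds a large constant, and that $J(u)\le\Gamma$, so that $\E[N]\le\Gamma/c$.

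\step1 We choose time scales and a surge. Let $k_0$ be minimal with $\ell_{k_0}\ge8\log\Gamma$. For large $\Gamma$ we have $\ell_{k_0}\ge32$ and, by \eqref{eq:dyadic}, $\sum_{k=k_0}^ma_k\ge\Gamma/2$.

Select $\mcK\subset\{k_0,\ldots,m\}$ from the top down. First select $m$. Then select $k$ whenever $d_k>2d_{k'}$, where $k'$ is the index selected last. A skipped index satisfies $a_k\le2^{(1+k-k')/2}a_{k'}$. Summing the geometric series gives $\sum_{k\in\mcK}a_k\ge\Gamma/10$.

Put $\gamma:=\min\{1/32,c/T\}$ and $w:=\gamma d_{\min\mcK}\le c$, and fix $t\in[w,T]$. Partition $(t-w,t]$ into the intervals
\[
I_k:=(t-\gamma d_k,\,t-\gamma d_{k^+}],\qquad k\in\mcK,
\]
where $k^+$ is the next larger element of $\mcK$ and $d_{m^+}:=0$. Then $|I_k|\ge\gamma d_k/2$. Apply Lemma~\ref{lem:tilt} with $\beta=(\ell_k/(8|I_k|))^{1/2}$ on $I_k$, $\varepsilon=1$ and $a=\log4$. Since $\mcE\le\ell_k/8$ on $I_k$, we obtain
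\begin{equation}\label{eq:surge}
\int_0^t\beta\,ds\ge\frac{\sqrt\gamma}{40}\,\Gamma,\qquad\Q(G)\ge\frac34,\qquad M_s\le4e^{\ell_k/4}\ \text{ for }s\in I_k,\text{ on }G .
\end{equation}

\step2 We compare with a run in which new commands are never completed. The \emph{shadow run} is obtained by replacing the lags of all commands issued after $t-w$ by $\infty$. It is determined by $\mcF_T$ and the lags of the earlier commands. By Definition~\ref{def:strategy}\,b), the true lags $\zeta_1',\zeta_2',\ldots$ of the later commands are, given this information, independent with distribution function $F$.

Let $v_i(s)$ be the time for which the $i$th shadow command after $t-w$ has been kept starting up to time $s$. If $\zeta_i'>v_i(s)$ for all $i$, then the true run agrees with the shadow run on $[0,s]$. The conditional probability that $\zeta_i'>v_i(s)$ for all $i$ is
\[
\Pi_s:=\prod_i\big(1-F(v_i(s))\big).
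\]
Let $\rho_k$ be the time of shadow command number $\lceil e^{\ell_k}\rceil$ after $t-w$. Let $B_k$ be the event that $k$ is the smallest element of $\mcK$ with $\rho_k\le\sup I_k$, and let $B:=\bigcup_kB_k$. We claim that
\begin{equation}\label{eq:Pi}
\Pi_{\rho_k}\ge e^{-\ell_k/4}\ \text{ on }B_k,\qquad\Pi_t\ge e^{-\ell_m/4}\ \text{ on }B^c .
\end{equation}
On $B_k$, the commands issued in $(t-w,\rho_k)$ lie in the intervals $I_j$ with $j\le k$, and at most $e^{\ell_j}$ of them lie in $I_j$. Each command in $I_j$ has $v_i\le\gamma d_j$. These $v_i$ sum to at most $n\gamma d_j$, since at most $n$ units are starting at any time. By \eqref{eq:key}, every $F(v_i)$ is at most $1/2$, and
\[
\sum_iF(v_i(\rho_k))\le\sum_{j\in\mcK,\,j\le k}(1+\gamma\ell_j)\le\ell_k/8 .
\]
(If $n=\infty$, only the first term in \eqref{eq:key} is present.) As $1-x\ge e^{-2x}$ on $[0,1/2]$, the first half of \eqref{eq:Pi} follows. The second half is proved in the same way, with $t$ and $m$ in place of $\rho_k$ and $k$.

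\step3 We show that $B$ is unlikely under the surge. By \eqref{eq:Pi},
\[
\Gamma/c\ge\E[N]\ge e^{\ell_k}\,\E[\ett_{B_k}\Pi_{\rho_k}]\ge e^{3\ell_k/4}\,\Prob(B_k).
\]
Since $B_k\in\mcG_{\sup I_k}$, it follows from \eqref{eq:surge} that
\[
\Q(B_k\cap G)\le4e^{\ell_k/4}\,\Prob(B_k)\le4e^{-\ell_k/2}\,\Gamma/c .
\]
The sum over $k\in\mcK$ is at most $8\Gamma^{-3}/c\le1/4$. Thus $A:=G\setminus B$ satisfies $\Q(A)\ge1/2$. On $A$ we have $M_t\le4e^{\ell_m/2}\Pi_t\le p\,\Pi_t$.

\step4 We conclude. The variable
\[
Y'_t:=Y_{t-w}+\#\{i:\tau_i\le t-w<\tau_i+\zeta_i\le t\}
\]
is $\mcG_{t-w}$-measurable and does not involve the lags $\zeta_i'$. When the true run agrees with the shadow run on $[0,t]$, we have $Y_t\le Y_t'$. Hence
\[
p\,\E[(D_t-Y_t)^+]\ge p\,\E[\ett_A\Pi_t(D_t-Y_t')^+]\ge\E^\Q[\ett_AD_t]-\E[Y_t']\ge\frac{\sigma_-\sqrt\gamma}{80}\,\Gamma-C-\E[Y_t'],
\]
by Lemma~\ref{lem:tilt}(ii) and \eqref{eq:surge}. Finally, $\int_w^TY_t'\,dt\le\int_0^TY_t\,dt+wN$, with $w\le\min\{c,T/32\}$. Integration over $t$ gives $J(u)\ge\Gamma/C-C$.\qed

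\begin{example}
Let $F(s)\asymp s^\alpha$ on $(0,T]$ with $\alpha\ge1$, as for gamma and Weibull lags of shape $\alpha$. For $1\le\ell\le n$ we have $h_n(\ell)\asymp\max\{e^{-\ell},\ell/n\}^{1/\alpha}$. Hence, for $n\ge C\log p$ and with constants depending on $F$,
\[
1+V(n,p)\asymp1+\Big(\frac{(\log p)^{1+\alpha}}n\Big)^{1/(2\alpha)} .
\]
The classical order $\sqrt{\log p}$ persists when $n$ is of order $\log p$. The cost stays bounded exactly when $n$ is at least of order $(\log p)^{1+\alpha}$.

If instead $F$ vanishes near zero, then $h_n$ is bounded below, and $1+V(n,p)\asymp\sqrt{\log p}$ for all $n\ge C\log p$.\qed
\end{example}

\section{Perfect reliability}\label{sec:perfect}
The two laws together determine when shortage can be excluded altogether.

\begin{thm}\label{thm:perfect}
Let $n=\infty$ and let $F$ be any lag distribution. The following are equivalent:
\begin{enumerate}[(i)]
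\item There is a strategy with $\E[\int_0^TY_t\,dt+cN]<\infty$ such that, a.s., $Y_t\ge D_t$ for all $t\in[0,T]$.
\item $\sup_pV(\infty,p)<\infty$.
\item $\displaystyle\int_1^\infty\frac{-\log\E[e^{-y^2\zeta/2}]}{y^2}\,dy<\infty$.
\item $\displaystyle\int_0^T\sqrt{\frac1s\log\frac1{F(s)}}\;ds<\infty$.
\end{enumerate}
\end{thm}

\noindent\emph{Proof.} Clearly (i) implies (ii). For $0<s<T$ we have $s<h_\infty(\ell)$ if and only if $\ell<\log(1/F(s))$. Fubini's theorem therefore gives
\[
\Gamma(\infty,p)=\int_0^T\sqrt{\frac1s\min\Big\{\log p,\log\frac1{F(s)}\Big\}}\;ds .
\]
By Theorem~\ref{thm:finite} and monotone convergence, (ii) and (iv) are equivalent. Condition (iv) forces $F(s)>0$ for all $s>0$, so (ii) implies (iii) by Proposition~\ref{prop:lower}.

Finally assume (iii). If $F(s)=0$ for some $s>0$, then $\Psi(y)\ge sy^2/2$, which contradicts (iii). So Lemma~\ref{lem:rescue} applies with $p=\infty$. Use the strategy from the proof of Theorem~\ref{thm:sharp}, with one copy of the procedure for every integer $k\ge0$. Its running and start-up costs have finite expectation. Almost surely no copy breaks down, so the right-hand side of \eqref{eq:short} is zero.\qed

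\medskip
After the substitution $s=x^2$, condition (iv) takes the form of Dudley's entropy condition \cite{Dud}, with $1/F(x^2)$ in place of the covering number. It holds if $F(s)\ge\exp(-s^{-q})$ near zero for some $q<1$, and hence for gamma, Weibull and lognormal lags. It fails for inverse Gaussian lags. It is unaffected if each start also fails, independently, with a fixed probability less than one.

\section{Failure of operating units}\label{sec:fail}
We now let $n=\infty$ and suppose, as in \cite[Example 2.2]{Per18}, that each operating unit fails at rate $\mu>0$ and is then lost. To construct the failures, let $P^1,P^2,\ldots$ be independent Poisson processes of rate $\mu$, independent of $\mcF_T$ and of the lags, and add them to the filtrations $\bbF$ and $\bbG$. At a jump of $P^j$, the $j$th operating unit fails, if there is one. Let $V^\mu(p)$ be the resulting value of Problem 1, and put
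\[
\lambda(\ell):=\log\frac{eT}{h_\infty(\ell)},\qquad\Theta(p):=\int_0^{\log p}\frac{d\ell}{\lambda(\ell)} .
\]

\begin{thm}\label{thm:fail}
Let $n=\infty$ and $\mu>0$. Assume that there are $q,K>0$ such that $\exp(-s^{-q})\le F(s)\le Ks$ for all small $s>0$. Then $V^\mu(p)\asymp\Theta(p)$ for all large $p$, with constants that do not depend on $p$.
\end{thm}

\noindent\emph{Proof.} The function $\lambda\ge1$ is nondecreasing. For large $\ell$, the assumption on $F$ gives
\begin{equation}\label{eq:lambda}
e^{-\ell}/K\le h_\infty(\ell)\le\ell^{-1/q},\qquad C^{-1}\log\ell\le\lambda(\ell)\le2\ell .
\end{equation}
In particular $\Theta:=\Theta(p)\to\infty$, while $\Theta\le L$. In each step below we choose a sequence $\ell_k$ and write $d_k:=h_\infty(\ell_k)$ and $\lambda_k:=\lambda(\ell_k)$.

\step1 For the upper bound, let $\ell_k:=2^k$, $m:=\lfloor\log_2L\rfloor$ and $x_k:=C_1\ell_k/\lambda_k$. We take $C_1\ge\max\{16,13e\mu\sqrt{eT}\}$ so large that $x_k\ge\bar bd_k+4\sigma_+\sqrt{\ell_kd_k}$ for all $k\ge0$. This is possible because $\lambda_k\sqrt{d_k}$ is bounded. By \eqref{eq:lambda} we can fix $k_0$ such that $C_1\sum_{k\ge k_0}\sqrt{d_k}\le1$, and such that $x_k\ge1$ and $d_k<T$ for $k\ge k_0$. Put
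\[
r:=\sum_{k=k_0}^mx_k\in[1,2C_1\Theta],\qquad H_t:=r+\bar D_t .
\]

Begin with $\lceil6H_0\rceil$ operating units. A round begins when $Y_t\le5H_t$. Let $y$ be the value of $H$ at that time. Failures occur one at a time, so then $Y_t\ge5y-1\ge4y$. The round ends when $Y_t\ge12y$, and all units except $\lceil12y\rceil$ operating ones are then switched off.

The round has stages $k_0,\ldots,m$. At the beginning of stage $k$ we start $\lceil64(y+\ell_k)e^{\ell_k}\rceil$ fresh units. The stage expires as soon as one of the following occurs:
\begin{enumerate}[(a)]
\item the load has risen by $x_k$ during the stage;
\item at least $x_k+C_1y\sqrt{d_k}$ units have failed during the stage;
\item the stage has lasted for time $d_k$.
\end{enumerate}
Pending attempts are then aborted and the next stage begins. We give up if stage $m$ expires.

During a round, $\bar D$ rises by at most $r$, so $\bar D_t\le y$ and $H_t\le2y$. At most $\sum_k(x_k+1+C_1y\sqrt{d_k})\le3y$ units fail. It follows that there is no shortage before we give up, that $11y$ completions end the round, and that $Y_t\ge6H_t$ when it ends. Also $Y_t\le13H_t$ at all times.

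Expiry through (a) has conditional probability at most $e^{-8\ell_k}$ by Lemma~\ref{lem:tail}. The same holds for (c) by Chernoff's bound. The number of failures in stage $k$ is dominated by a Poisson variable with mean $13\mu yd_k$. With $x:=x_k+C_1y\sqrt{d_k}$, the probability of (b) is therefore at most
\[
(13e\mu yd_k/x)^x\le(d_k/(eT))^{x_k/2}\le e^{-8\ell_k}.
\]
Hence the conditional expected number of commands in the round is at most $Cy$.

In the waiting period before a round, at least $y-6\Delta$ units fail, where $\Delta$ is the increase of $\bar D$ in that period. The sum of $y$ over all rounds is thus at most the total number of failures plus $6\bar D_T$. Its expectation is at most $13\mu T\,\E[H_T]+6\,\E[\bar D_T]\le Cr$. Consequently $\E[N]\le Cr$, and we give up with probability at most $Cre^{-8\ell_m}\le Cp^{-2}$. As in Section~\ref{sec:finite}, we obtain $J(u)\le Cr\le C\Theta$.

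\step2 For the lower bound we construct a cascade of failures. By \eqref{eq:lambda} there is a $C_2\ge1$ such that, for large $\ell$,
\[
\mu T+\log\frac{2\ell^4}{\mu h_\infty(\ell)}\le C_2\lambda(\ell).
\]
Put $A:=\lceil24C_2\rceil$ and $\gamma:=1/(4C_2)$, and now let $\ell_k:=A^k$ and $x_k:=\lceil\gamma\ell_k/\lambda_k\rceil\le\ell_k$. Let $k_0$ be minimal with $\ell_{k_0}\ge\sqrt\Theta$, and let $m$ be maximal with $\ell_m\le L/A$. Since $1/\lambda\le1$ is nonincreasing, for large $p$ we have
\[
X:=\sum_{k=k_0}^mx_k\ge\frac\gamma A\int_{\ell_{k_0}}^{\ell_{m+1}}\frac{d\ell}{\lambda(\ell)}\ge\frac\gamma A\Big(\frac\Theta A-A\sqrt\Theta\Big)\ge\frac{\gamma\Theta}{2A^2}.
\]

Let $s_k:=d_k/\ell_k^3$ for $k_0\le k\le m$, let $s_{m+1}:=0$, and put $w:=s_{k_0}\le T\Theta^{-3/2}$. For $t\in[w,T]$ let $I_k:=(t-s_k,t-s_{k+1}]$, so that $|I_k|\ge s_k/2$. Let $E_k$ be the event that $P^1$ jumps at least $x_k$ times in $I_k$. Since $x!\le x^{x-1}$,
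\[
\Prob(E_k)\ge e^{-\mu T}\mu|I_k|\,(\mu|I_k|/x_k)^{x_k-1}.
\]
We have $(x_k-1)\lambda_k\le\gamma\ell_k$ and, by \eqref{eq:lambda}, $x_k\lambda_k\le3\ell_k$. Hence $\Prob(E_k)\ge e^{-3C_2\ell_k}$ and $|I_k|/\Prob(E_k)\le Ce^{\ell_k/4}$. By the choice of $A$, the products $\pi_k:=\prod_{j=k_0}^k\Prob(E_j)$ satisfy
\begin{equation}\label{eq:pi}
|I_k|/\pi_k\le Ce^{\ell_k/2},\qquad\pi_m\ge p^{-1/4}.
\end{equation}

\step3 Let $\Q_t$ be $\Prob$ conditioned on $\bigcap_kE_k$, and suppose that $J(u)\le\varepsilon\Theta$ with $\varepsilon\le1$. A command issued in $I_k$ can be completed by time $t$ only if its lag is at most $s_k$, and $F(s_k)\le e^{-\ell_k}$. The events $E_j$ with $j>k$ are independent of $\mcG_{\sup I_k}$. So the $\Q_t$-expected number of such completions is at most
\[
e^{-\ell_k}\,\pi_k^{-1}\,\E[\#\{i:\tau_i\in I_k\}].
\]
For commands issued by time $t-w$ we use that $\Q_t=\Prob$ on $\mcG_{t-w}$. Integrating over $t$ and using \eqref{eq:pi}, we get
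\[
\int_w^T\Q_t\big(\text{some completion in }(t-w,t]\big)\,dt\le\Big(w+C\sum_{k\ge k_0}e^{-\ell_k/2}\Big)\E[N]\le C\Theta^{-1/2}.
\]
Markov's inequality gives $\int_w^T\Q_t(Y_{t-w}>X)\,dt\le2A^2\varepsilon/\gamma$. If neither of these two events occurs, then the jumps of $P^1$ remove all operating units, and $Y_t=0$.

The load has the same law under $\Q_t$ and $\Prob$. Moreover $\kappa:=\int_0^T\Prob(D_t\ge1)\,dt$ is positive, as follows from Lemma~\ref{lem:tilt}(ii) with a large constant $\beta$. For small fixed $\varepsilon$ and all large $p$ we conclude that
\[
J(u)\ge p\,\pi_m\int_w^T\Q_t(D_t\ge1,\,Y_t=0)\,dt\ge\tfrac12\kappa\,p^{3/4}.
\]
This contradicts $J(u)\le\Theta\le\log p$. Hence $V^\mu(p)\ge\varepsilon\Theta$ for large $p$.\qed

\begin{example}
For gamma and Weibull lags of shape at least one, including exponential lags, $\lambda(\ell)\asymp\ell$ for large $\ell$, and $V^\mu(p)\asymp\log\log p$. For lognormal lags $V^\mu(p)\asymp\sqrt{\log p}$, and for inverse Gaussian lags $V^\mu(p)\asymp\log p/\log\log p$. In each case the cost is of larger order than it is without failures of operating units.\qed
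\end{example}

\begin{thebibliography}{99}

\bibitem{BS} A.~Bar-Ilan and A.~Sulem. Explicit solution of inventory problems with delivery lags. \emph{Math. Oper. Res.}, 20(3), 1995.

\bibitem{BHS} P.~Bergault, Y.~Hafsi, and L.~S\'anchez-Betancourt. Trading in CEXs and DEXs with priority fees and stochastic delays. arXiv:2602.10798, 2026.

\bibitem{BP} B.~Bruder and H.~Pham. Impulse control problem on finite horizon with execution delay. \emph{Stochastic Process. Appl.}, 119(5), 2009.

\bibitem{BGC} J.~Bu, X.~Gong, and X.~Chao. Asymptotic scaling of optimal cost and asymptotic optimality of base-stock policy in several multidimensional inventory systems. \emph{Oper. Res.}, 72, 2024.

\bibitem{CL} R.~Carmona and M.~Ludkovski. Pricing asset scheduling flexibility using optimal switching. \emph{Appl. Math. Finance}, 15:405--447, 2008.

\bibitem{CCM} M.~Chen, I.-K.~Cho, and S.~P.~Meyn. Reliability by design in distributed power transmission networks. \emph{Automatica}, 42(8), 2006.

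\bibitem{DHP} B.~Djehiche, S.~Hamad\`ene, and A.~Popier. A finite horizon optimal multiple switching problem. \emph{SIAM J. Control Optim.}, 48(4):2751--2770, 2009.

\bibitem{Dud} R.~M.~Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{J. Funct. Anal.}, 1:290--330, 1967.

\bibitem{GT} X.~Guo and P.~Tomecek. Connections between singular control and optimal switching. \emph{SIAM J. Control Optim.}, 47(1), 2008.

\bibitem{LE} M.~Luby and W.~Ertel. Optimal parallelization of Las Vegas algorithms. In \emph{STACS 94}, Lecture Notes in Comput. Sci. 775. Springer, 1994.

\bibitem{LSZ} M.~Luby, A.~Sinclair, and D.~Zuckerman. Optimal speedup of Las Vegas algorithms. \emph{Inform. Process. Lett.}, 47(4):173--180, 1993.

\bibitem{Per16} M.~Perninge. A limited-feedback approximation scheme for optimal switching problems with execution delays. arXiv:1605.00606, 2016.

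\bibitem{Per18} M.~Perninge. On the finite horizon optimal switching problem with random lag. arXiv:1808.08080, 2018.

\bibitem{RBT} L.~W.~Robinson, J.~R.~Bradley, and L.~J.~Thomas. Consequences of order crossover under order-up-to inventory policies. \emph{Manuf. Serv. Oper. Manag.}, 3(3):175--188, 2001.

\bibitem{SW} A.~L.~Stolyar and Q.~Wang. Exploiting random lead times for significant inventory cost savings. \emph{Oper. Res.}, 70(4), 2022. arXiv:1801.02646.

\bibitem{Wald} A.~Wald. Sequential tests of statistical hypotheses. \emph{Ann. Math. Statist.}, 16(2):117--186, 1945.

\bibitem{Wang} T.~Wang. Stochastic leadtimes and order crossover: a damped response to a weighted inventory position. arXiv:2611.36852, 2026.

\end{thebibliography}
\end{document}
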